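# Learning Continuous Markov Random Fields at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples needed to learn an Ising model on $p$ variables is logarithmic in $p$ but exponential in the width $\lambda$, the largest total interaction strength at a variable. For bounded continuous variables, the known guarantees that are logarithmic in $p$ either carry the same exponential factor or assume incoherence or eigenvalue conditions. We show that neither is needed. For pairwise fields with analytic features on a connected compact manifold or on an interval, a linear program recovers all interactions to accuracy $\varepsilon$ from $\mathrm{poly}(\lambda)\,\varepsilon^{-2}\log p$ samples, whatever the degree of the graph. We also determine the optimal exponent in several settings. For the $O(N)$ spin model with $N\ge3$, the minimax sample complexity in high dimension is $\Theta(\lambda^3\varepsilon^{-2}\log p)$, and the linear program attains it. The same rate is optimal for the XY model and for torus graphs when the error is measured through the mixed Hessian of the log-density. On graphs of bounded degree, the optimal exponents for the coefficients of these three models are $2$, $3$, and $4$.

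## 1 INTRODUCTION

Recovering the interactions of a Markov random field (MRF) from samples is one of the oldest tasks in unsupervised learning (Chow and Liu, 1968; Besag, 1975). For $p$ discrete variables, it is well understood. The governing parameter is the *width* $\lambda$, the largest $\ell_1$-norm of the coefficients that involve a single variable, which plays the role of an inverse temperature. Following Bresler (2015), several efficient algorithms learn pairwise models to a fixed accuracy from $e^{O(\lambda)}\log p$ samples (Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019). The exponential factor cannot be avoided, even for Ising models (Santhanam and Wainwright, 2012).

Many fields of interest have continuous variables. Examples are the XY and Heisenberg models of statistical physics (Stanley, 1968), von Mises models for torsion angles (Mardia et al., 2007), and torus graphs for the phases of neural oscillations (Klein et al., 2020). They are commonly fitted by score matching (Hyvärinen, 2005; Mardia et al., 2016), which needs no normalizing constant.

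The theory for such models is less complete. Bounds of order $\log p$ for penalized conditional likelihood and penalized score matching assume incoherence or eigenvalue conditions on the unknown distribution (Yang et al., 2015; Sun et al., 2015; Lin et al., 2016). Shah et al. (2021) avoid incoherence for variables in a bounded interval, but their bound is exponential in the degree and in the size of the couplings. Koehler et al. (2023) compare score matching with maximum likelihood through isoperimetric constants, which can be exponentially large at low temperature. For polynomial exponential families on $\mathbb R^p$, Pabbaraju et al. (2023) prove asymptotic bounds that are polynomial in the size of the coefficients, and Smedira et al. (2026) prove finite-sample bounds. Both scale polynomially in $p$.

To our knowledge, it has therefore remained open whether non-Gaussian continuous fields can be learned from $\mathrm{poly}(\lambda)\log p$ samples, and what the right dependence on $\lambda$ is. We address both questions for compact state spaces, with the following contributions.

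- We give a linear program that estimates every mixed Hessian block of the log-density with error $O(\lambda^{3/2}\sqrt{\log(p)/n})$ (Theorem 8). It recovers the coefficients and the graph from $\mathrm{poly}(\lambda)\log p$ samples (Corollary 9). We make no assumption on degree, incoherence, or mixing.
- We prove that this rate is minimax optimal on spheres, even among estimators with unlimited computation (Theorem 11).
- For graphs of bounded degree, we show that one power of $\lambda$ can be saved in the coefficient bound. The resulting exponent is optimal for $O(N)$ models, the XY model, and torus graphs (Theorems 12 and 14).

**Outline** Section 2 fixes the notation and describes the model. Section 3 presents the problem, the estimator, and its guarantees. Section 4 specializes them to spheres, tori, and intervals. The proofs are in Appendix A.

## 2 BACKGROUND

We first collect our notation and then introduce pairwise fields together with their Stein operators.

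### 2.1 Notation

**General** We write $[p]=\{1,\dots,p\}$, and $e_1,e_2,\dots$ for the standard basis vectors. For a vector, matrix, or array, $|\cdot|$ is the Euclidean norm of its entries and $|\cdot|_1$ is the sum of their absolute values. Throughout, $p\ge2$, $\lambda\ge1$, $\delta\in(0,1)$, and $L=\log(p/\delta)$.

The positive constants $c,C$ may change from line to line. They depend only on the objects $\mathcal Y,\phi,\mathcal J,m$ introduced below, and never on $p,n,\lambda,\varepsilon,\delta$. A subscript marks any further dependence.

**Probability** For a probability measure $\mu$ and an array-valued function $F$, let $\|F\|_\mu=(\mathbb E_\mu|F|^2)^{1/2}$ and $\|F\|_\infty=\sup|F|$. The empirical measure of a sample of size $n$ is $\hat P_n$, and $\hat{\mathbb E}_n$ is the expectation under it.

**Manifolds** Let $\mathcal Y\subset\mathbb R^q$ be a compact smooth submanifold of positive dimension without boundary, equipped with its volume measure. For $a\in[q]$, the vector field $V_a$ is the orthogonal projection of $e_a$ onto the tangent space. Thus $(V_af)_{a\in[q]}$ is the Riemannian gradient of $f$.

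For a function on a product of copies of $\mathcal Y$, $\partial_{ia}$ denotes $V_a$ acting on the $i$-th variable, and $\nabla_i=(\partial_{ia})_{a\in[q]}$. We write $\nabla^lF$ for the array of all $l$-fold compositions of the operators $\partial_{ia}$ applied to $F$. A smooth $F$ has *order at most $r$* if, at every point, at least one of $F,\nabla F,\dots,\nabla^rF$ is nonzero. Since the $V_a$ span the tangent spaces, this says that the degree-$r$ Taylor polynomial of $F$ is nonzero at every base point.

### 2.2 Pairwise Fields and Stein Operators

Fix a smooth feature map $\phi:\mathcal Y\to\mathbb R^k$ and a nonzero linear space $\mathcal J\subseteq\mathbb R^{k\times k}$ that is closed under transposition. A parameter $\theta$ consists of external fields $h_i\in\mathbb R^k$ and couplings $J_{ij}=J_{ji}^{\mathsf T}\in\mathcal J$ for $i\ne j$. The distribution $P_\theta$ on $\mathcal Y^p$ has density proportional to $e^{H_\theta}$, where

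$$H_\theta(x)=\sum_{i}h_i^{\mathsf T}\phi(x_i)+\sum_{i<j}\phi(x_i)^{\mathsf T}J_{ij}\,\phi(x_j).\tag{1}$$

Its graph joins $i$ and $j$ when $J_{ij}\neq0$. The parameters of width at most $\lambda$ form the polytope

$$\Theta_\lambda=\Big\{\theta:\ |h_i|_1+\sum_{j\ne i}|J_{ij}|_1\le\lambda\ \text{ for all }i\in[p]\Big\}.$$

For $i\in[p]$ and $a\in[q]$, define the score and the Stein operator by

$$s^\theta_{ia}(x)=\partial_{ia}H_\theta(x)+\operatorname{div}V_a(x_i),\qquad T^\theta_{ia}f=\partial_{ia}f+s^\theta_{ia}f.$$

As a function of $x_i$, the product $e^{H_\theta}T^\theta_{ia}f$ is the divergence of $fe^{H_\theta}V_a$. Hence every smooth $f:\mathcal Y^p\to\mathbb R$ satisfies

$$\mathbb E_{P_\theta}\big[T^\theta_{ia}f\,\big|\,(X_l)_{l\ne i}\big]=0.\tag{2}$$

The function $f$ may depend on the other variables, and their law plays no role. Conditional identities of this kind are used for goodness-of-fit testing by Jitkrittum et al. (2020) on Euclidean spaces and by Matteucci and Kalinke (2026) on manifolds.

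We expand scores in the dictionary

$$\mathcal G_{ia}=\{\operatorname{div}V_a(x_i)\}\cup\{V_a\phi_u(x_i)\}_{u\in[k]}\cup\{V_a\phi_u(x_i)\,\phi_v(x_l)\}_{u,v\in[k],\,l\ne i}.$$

For $\theta,\theta'\in\Theta_\lambda$, both $s^\theta_{ia}$ and $s^{\theta'}_{ia}-s^\theta_{ia}$ are linear combinations of elements of $\mathcal G_{ia}$ whose coefficients have $\ell_1$-norm at most $2\lambda$. The dictionary elements and their first derivatives are bounded by $C$, so

$$\|s^\theta_{ia}\|_\infty+\|\partial_{ia}s^\theta_{ia}\|_\infty\le C\lambda.\tag{3}$$

## 3 LEARNING AT ARBITRARY WIDTH

This section states the estimation problem, constructs the estimator, and examines its optimality and cost.

### 3.1 Problem Statement

For $A\in\mathcal J$, define the mixed Hessian

$$W^A(y,y')=\big[(V_a\phi(y))^{\mathsf T}A\,V_b\phi(y')\big]_{a,b\in[q]},\qquad W^A_{ij}(x)=W^A(x_i,x_j).$$

Its entries satisfy $W^{J_{ij}}_{ij,ab}=\partial_{ia}\partial_{jb}H_\theta$ and $W^A_{ij,ab}=W^{A^{\mathsf T}}_{ji,ba}$. Our only assumption concerns the known features.

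**Assumption 1.** There is an integer $m\ge2$ such that (i) $W^A$ has order at most $m-2$ for every nonzero $A\in\mathcal J$, and (ii) $\nabla(h^{\mathsf T}\phi)$ has order at most $m-1$ for every nonzero $h\in\mathbb R^k$.

The next lemma (proved in Appendix A.1) shows that the assumption is mild.

**Lemma 2 (Analytic features).** *If $\nabla(h^{\mathsf T}\phi)$ has order at most $r$ for every $h\ne0$, then Assumption 1 holds with $m=2r+2$. Such an $r$ exists whenever $\mathcal Y$ is connected and real-analytic, $\phi$ is real-analytic, and $1,\phi_1,\dots,\phi_k$ are linearly independent.*

We are given $\lambda$ and $n$ independent samples from $P_\theta$, where $\theta\in\Theta_\lambda$ is unknown, and we wish to estimate the couplings. With $\|A\|_{ij,\mu}=\|W^A_{ij}\|_\mu$, we consider the *Hessian loss* and the *coefficient loss*

$$\ell_{\rm H}=\max_{i<j}\|\hat J_{ij}-J_{ij}\|_{ij,P_\theta},\qquad \ell_{\rm C}=\max_{i<j}|\hat J_{ij}-J_{ij}|.$$

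The minimax sample complexity of a class is the smallest $n$ for which some estimator has loss at most $\varepsilon$ with probability at least $2/3$, for every parameter in the class.

*Remark 3.*

(a) **The two losses.** The quantity $\|J_{ij}\|^2_{ij,P_\theta}=\mathbb E|\nabla_i\nabla_jH_\theta|^2$ is the Hessian score of Baptista et al. (2024), the non-Gaussian counterpart of a squared entry of the precision matrix. One always has $\ell_{\rm H}\le C\ell_{\rm C}$. For $m=2$, the two losses are equivalent up to constants.

(b) **Discrete variables.** The Ising model corresponds to the zero-dimensional sphere, which has no tangent directions. Our results therefore do not conflict with the exponential lower bound for that model.

### 3.2 Proposed Estimator

The estimator rests on an identity that isolates a single edge. Take $\theta,\theta'\in\Theta_\lambda$, indices $i\ne j$, and $a,b\in[q]$. Put

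$$A=J'_{ij}-J_{ij},\qquad w=W^A_{ij,ab},\qquad \rho=s^{\theta'}_{ia}-s^\theta_{ia}.$$

The score difference $\rho$ involves all couplings at $i$, but $\partial_{jb}\rho=w$ involves only one. The product rule gives $T^\theta_{jb}(\rho w)=w^2+\rho\,T^\theta_{jb}w$. Multiplication by $\rho$ is the operator $T^{\theta'}_{ia}-T^\theta_{ia}$. Therefore, pointwise on $\mathcal Y^p$,

$$w^2=T^\theta_{jb}(\rho w)+T^\theta_{ia}\big(T^\theta_{jb}w\big)-T^{\theta'}_{ia}\big(T^\theta_{jb}w\big).\tag{4}$$

Each term on the right has a small empirical mean if $\theta$ and $\theta'$ nearly satisfy the Stein identity on the sample. The test functions in (4) depend on the unknown parameter, so we expand them in the dictionary.

For each $i\neq j$, let $\mathcal B_{ij}$ be a basis of $\mathcal J$ that is orthonormal for $\|\cdot\|_{ij,\hat P_n}$. If one of these seminorms is degenerate, we output $\hat\theta=0$. Otherwise we proceed as follows.

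**Definition 4 (Estimator).** Let

$$\mathcal F_{ia}=\big\{g\,W^A_{ij,ab},\ \ \lambda^{-1}\partial_{jb}W^A_{ij,ab}\ :\ j\ne i,\ b\in[q],\ g\in\mathcal G_{jb},\ A\in\mathcal B_{ij}\big\},$$

and define

$$D_n(\theta)=\max_{i,a}\ \max_{f\in\mathcal F_{ia}}\big|\hat{\mathbb E}_n[T^\theta_{ia}f]\big|,\qquad\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_\lambda}D_n(\theta).\tag{5}$$

This is a minimum Stein discrepancy estimator in the sense of Barp et al. (2019). Its test functions involve up to three variables, although the model is pairwise. Identity (4) yields the following deterministic bound, proved in Appendix A.2.

**Lemma 5 (Stability).** *For any sample for which the bases $\mathcal B_{ij}$ exist, any $\theta,\theta'\in\Theta_\lambda$, and any $i\ne j$,*

$$\|J'_{ij}-J_{ij}\|_{ij,\hat P_n}\le5kq^2\lambda\,\big(D_n(\theta)+D_n(\theta')\big).$$

It remains to bound $D_n$ at the true parameter. Two lemmas, proved in Appendices A.3 and A.4, make this possible without any lower bound on conditional densities. The first says that a Stein operator costs a factor $\sqrt\lambda$ in mean square, although the score can be as large as $\lambda$.

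**Lemma 6 (Variance).** *For $\theta\in\Theta_\lambda$, $P=P_\theta$, and smooth $f$,*

$$\|T^\theta_{ia}f\|_P\le\|\partial_{ia}f\|_P+C\sqrt\lambda\,\|f\|_P.$$

The second expresses that $P_\theta$ cannot concentrate on scales finer than $\lambda^{-1/2}$.

**Lemma 7 (Inverse inequality).** *Let $v\mapsto F_v$ be a linear map from a finite-dimensional Euclidean space to the smooth array-valued functions on $\mathcal Y^t$. Suppose that $F_v$ has order at most $r$ for every $v\ne0$. Evaluate $F_v$ at any $t$ distinct variables of $x\in\mathcal Y^p$. Then, for $\theta\in\Theta_\lambda$ and $P=P_\theta$,*

$$|v|\le C_F\,\lambda^{r/2}\|F_v\|_P,\qquad\|\nabla^lF_v\|_P\le C_F\,\lambda^{l/2}\|F_v\|_P\quad(l=1,2),$$

*where $C_F$ depends only on $\mathcal Y$, $\phi$, $r$, and the map $v\mapsto F_v$.*

Our main result combines these three lemmas. It is proved, together with its corollary, in Appendix A.5.

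**Theorem 8 (Hessian loss).** *Under Assumption 1, let $\theta\in\Theta_\lambda$ and $n\ge C\lambda^{m-1}L$. With probability at least $1-\delta$, the estimator (5) satisfies*

$$\ell_{\rm H}\le C\sqrt{\frac{\lambda^3L}{n}}.$$

**Corollary 9 (Coefficients and graph).** *Under Assumption 1, let $\theta\in\Theta_\lambda$, $0<\varepsilon\le\lambda$, and $n\ge C\lambda^{m+1}\varepsilon^{-2}L$. With probability at least $1-\delta$, the estimator (5) satisfies $\ell_{\rm C}\le\varepsilon$. On this event, if every nonzero coupling has $|J_{ij}|>2\varepsilon$, then $\{\{i,j\}:|\hat J_{ij}|>\varepsilon\}$ is exactly the edge set.*

*Remark 10.*

(a) **Gaussian antecedents.** Constraining estimating equations in the maximum norm goes back to the Dantzig selector (Candès and Tao, 2007). Identity (4) is a nonlinear version of the matrix identity behind the CLIME estimator of Gaussian precision matrices (Cai et al., 2011). Cai et al. (2016) calibrate the CLIME constraints by their variances.

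(b) **Dense graphs.** The bounds remain polynomial in $p$ when $\lambda$ grows polynomially in $p$. They thus cover dense models with bounded couplings, such as mean-field vector spin glasses, at every fixed temperature.

### 3.3 Additional Guarantees

We now show that the rate is optimal, improve it for bounded degree, relax the sampling model, and discuss computation.

**Optimality** One might suspect that the factor $\lambda$ in Lemma 5 is an artifact of the dictionary expansion. The following result (proved in Appendix A.6) shows that it is necessary.

**Theorem 11 (Lower bound).** *Let $\mathcal Y=\mathbb S^{N-1}$ with $N\ge2$, let $\phi(y)=y$, and let $\mathcal J$ contain the identity matrix $I$. Suppose that*

$$0<\varepsilon\le c\lambda,\qquad p\ge\max\{C,(\lambda^2/\varepsilon)^3\},\qquad n\le c\,\lambda^3\varepsilon^{-2}\log p.$$

*Then, for every estimator and for each $\ell\in\{\ell_{\rm H},\ell_{\rm C}\}$, there is a $\theta\in\Theta_\lambda$ under which $\ell>\varepsilon$ with probability at least $3/8$.*

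The proof hides one edge behind many weak common neighbors whose combined effect cancels it. Such sparse confounders appear in the Gaussian lower bound of Ren et al. (2015). Here, strong external fields confine the two endpoints to scale $\lambda^{-1/2}$, while the confounders range over the whole sphere. This difference in scale produces the third power of $\lambda$.

**Bounded Degree** Let $\Theta_{\lambda,d}\subseteq\Theta_\lambda$ consist of the parameters whose graph has maximum degree at most $d$. For a node $i$ and a local parameter $v=(h,(A_j)_{j\ne i})\in\mathbb R^k\times\mathcal J^{p-1}$, put

$$U_v(x)=\phi(x_i)^{\mathsf T}\Big(h+\sum_{j\ne i}A_j\phi(x_j)\Big).$$

The score matching loss at $i$ is

$$\mathcal L_i(v)=\sum_{a\in[q]}\hat{\mathbb E}_n\Big[\tfrac12(\partial_{ia}U_v)^2+\big(\partial_{ia}+\operatorname{div}V_a(x_i)\big)\partial_{ia}U_v\Big].\tag{6}$$

We minimize it over all $v$ with at most $d$ nonzero blocks $A_j$, and for $j>i$ we take $\hat J_{ij}$ to be the $j$-th block of the minimizer. Misra et al. (2020) use a similar search over neighborhoods for Gaussian models. The next result is proved in Appendix A.7.

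**Theorem 12 (Bounded degree).** *Under Assumption 1, let $\theta\in\Theta_{\lambda,d}$, $0<\varepsilon\le1$, and $n\ge C_d\,\lambda^m\varepsilon^{-2}L$. With probability at least $1-\delta$, the estimator based on (6) satisfies $\ell_{\rm C}\le\varepsilon$.*

**Samples Out of Equilibrium** At low temperature, exact samples may be unavailable. Since Lemma 5 is deterministic, approximate Stein identities suffice. We measure their failure by the relative Fisher information, a notion of local equilibrium that does not require distant modes to have the correct weights (Balasubramanian et al., 2022). Jayakumar et al. (2024) study the corresponding question for discrete models. The following statement is proved in Appendix A.8.

**Corollary 13 (Local equilibrium).** *Let Assumption 1 hold with $m=2$, and let $\theta\in\Theta_\lambda$. Suppose that the samples are drawn independently from a distribution $\mu$ with a smooth positive density, and that $\|\nabla_i\log(d\mu/dP_\theta)\|_\mu\le\zeta$ for all $i$. If $n\ge\lambda L$, then with probability at least $1-\delta$ the estimator (5) satisfies*

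$$\ell_{\rm C}\le C\lambda\big(\zeta+\sqrt{\lambda L/n}\big).$$

**Runtime** The map $\theta\mapsto T^\theta_{ia}f$ is affine, so (5) is a linear program with $O(p^2)$ variables and $O(p^3)$ constraints. Forming it takes $O(np^4)$ arithmetic operations and evaluations of the features and their derivatives. The exponent of the runtime thus depends on neither the width nor the degree. The estimator of Theorem 12 instead solves $O(p^{d+1})$ quadratic problems of dimension $O(d)$.

## 4 EXAMPLE APPLICATIONS

We apply the results to directional variables and to variables in an interval. In each case the main task is to identify $m$.

### 4.1 Spheres and Tori

Let $\mathcal Y=\mathbb S^{N-1}$ with $N\ge2$ and $\phi(y)=y$. A nonzero linear function on the sphere has only nondegenerate critical points, so its gradient has order at most $1$. Hence Assumption 1(ii) holds for every $m\ge2$. Moreover,

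$$W^I(y,y')=(I-yy^{\mathsf T})(I-y'y'^{\mathsf T}),\qquad|W^I(y,y')|^2=N-2+(y^{\mathsf T}y')^2.\tag{7}$$

We consider three families.

- **$O(N)$ models, $N\ge3$.** Here $\mathcal J=\mathbb RI$, and $N=3$ is the Heisenberg model. By (7), $W^I$ never vanishes, so $m=2$.
- **XY model.** Here $\mathcal J=\mathbb RI$ and $N=2$. In angular coordinates, $W^I$ is $\cos(\vartheta-\vartheta')$ times a nowhere vanishing matrix. Its zeros are simple, so $m=3$.
- **Matrix couplings.** Here $\mathcal J=\mathbb R^{N\times N}$, and $N=2$ gives the torus graphs of Klein et al. (2020). Lemma 2 with $r=1$ gives $m=4$.

For these families, the exponent in Theorem 12 cannot be improved, as we prove in Appendix A.9.

**Theorem 14 (Lower bound for bounded degree).** *Consider any of the three families, with the stated value of $m$. Let $0<\varepsilon\le c$, $p\ge C$, and $n\le c\,\lambda^m\varepsilon^{-2}\log p$. For every estimator, there is a $\theta\in\Theta_{\lambda,1}$ under which $\ell_{\rm C}>\varepsilon$ with probability at least $3/8$. The same failure probability holds for exact graph recovery when all nonzero couplings have norm at least $3\varepsilon$.*

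Table 1 combines the upper and lower bounds.

**Table 1.** Minimax sample complexity divided by $\varepsilon^{-2}\log p$, for $\varepsilon\le c$ and $p\ge\max\{C,(\lambda^2/\varepsilon)^3\}$. Constants depend only on $N$ and, in the last column, on $d$.

| Model | $\ell_{\rm H}$, any degree | $\ell_{\rm C}$, any degree | $\ell_{\rm C}$, degree at most $d$ |
|---|---|---|---|
| $O(N)$, $N\ge3$ | $\Theta(\lambda^3)$ | $\Theta(\lambda^3)$ | $\Theta(\lambda^2)$ |
| XY | $\Theta(\lambda^3)$ | $\Omega(\lambda^3)$, $O(\lambda^4)$ | $\Theta(\lambda^3)$ |
| Torus graphs and matrix couplings | $\Theta(\lambda^3)$ | $\Omega(\lambda^4)$, $O(\lambda^5)$ | $\Theta(\lambda^4)$ |

The first two entries of the first row hold in the larger range $\varepsilon\le c\lambda$. Two entries in the middle column have a gap of one factor of $\lambda$, which we leave open.

### 4.2 Bounded Intervals

Consider a field of the form (1) on $[-1,1]^p$ with Lebesgue reference measure and features $\psi:[-1,1]\to\mathbb R^k$, as in Shah et al. (2021). The interval has a boundary, but it can be lifted to a sphere.

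Give every observed value $t\in[-1,1]$ an independent uniform longitude, to obtain a point $y\in\mathbb S^2$ with $y_3=t$. Under the uniform measure on $\mathbb S^2$, height and longitude are independent and uniform. The lifted sample therefore has law $P_\theta$ with $\mathcal Y=\mathbb S^2$, $\phi(y)=\psi(y_3)$, and the same parameter $\theta$.

Suppose that $\psi$ is analytic in a neighborhood of $[-1,1]$ and that $1,\psi_1,\dots,\psi_k$ are linearly independent. This includes polynomial and trigonometric features. Lemma 2 and Corollary 9 then give a sample complexity of $\mathrm{poly}(\lambda)\,\varepsilon^{-2}\log p$.

For example, let $\psi(t)=(t,\dots,t^k)$. For $h\neq0$ and any $y^0$, the function $h^{\mathsf T}\phi-h^{\mathsf T}\phi(y^0)$ vanishes at $y^0$ to order at most $2k$ if $y^0$ is a pole, and at most $k$ otherwise. Lemma 2 applies with $r=2k-1$, so $C\lambda^{4k+1}\varepsilon^{-2}L$ samples suffice. A model with degree $d$ and coefficients bounded by $\theta_{\max}$ has width at most $(k+k^2d)\theta_{\max}$. For fixed features, the dependence on $d$ and $\theta_{\max}$ thus improves from exponential to polynomial.

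## A PROOFS

We prove the results in the order in which they were stated. The two standard tools that we use are recalled in Appendix B.

### A.1 Proof of Lemma 2

Fix $y\in\mathcal Y$ and let $D$ range over the compositions of between $1$ and $r+1$ of the fields $V_a$. By hypothesis, no nonzero $h$ is orthogonal to all the vectors $D\phi(y)$, so these vectors span $\mathbb R^k$. For $A\neq0$ and any $y,y'$, there are consequently $D,D'$ with $(D\phi(y))^{\mathsf T}A\,D'\phi(y')\ne0$. This number is a derivative of order at most $2r$ of an entry of $W^A$. Part (i) of the assumption thus holds with $m=2r+2$, and part (ii) holds because $r\le m-1$.

In the analytic case, $h^{\mathsf T}\phi$ is nonconstant for $h\ne0$. As $\mathcal Y$ is connected, its gradient has a nonzero Taylor series at every point. Let $O_r$ be the set of pairs $(h,y)$ with $|h|=1$ such that some derivative of this gradient, of order at most $r$, is nonzero at $y$. The sets $O_r$ are open and increasing, and they cover a compact space. One of them is therefore the whole space. ∎

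### A.2 Proof of Lemma 5

We use the notation of (4) and write $\nu=\|A\|_{ij,\hat P_n}=\|A^{\mathsf T}\|_{ji,\hat P_n}$. Since $\dim\mathcal J\le k^2$, the coefficients of $A$ in $\mathcal B_{ij}$ have $\ell_1$-norm at most $k\nu$. The same holds for $A^{\mathsf T}$ in $\mathcal B_{ji}$.

Expand $\rho$ in $\mathcal G_{ia}$. Then $\rho w=\rho\,W^{A^{\mathsf T}}_{ji,ba}$ is a combination of elements of $\mathcal F_{jb}$ whose coefficients have $\ell_1$-norm at most $2\lambda k\nu$.

Expand $s^\theta_{jb}$ in $\mathcal G_{jb}$. Then $T^\theta_{jb}w=\lambda\cdot\lambda^{-1}\partial_{jb}w+s^\theta_{jb}w$ is a combination of elements of $\mathcal F_{ia}$ whose coefficients have $\ell_1$-norm at most $3\lambda k\nu$.

Averaging (4) over the sample now gives

$$\hat{\mathbb E}_n[w^2]\le\lambda k\nu\,\big(5D_n(\theta)+3D_n(\theta')\big).$$

The left-hand sides sum to $\nu^2$ over $a,b\in[q]$, which proves the claim. ∎

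### A.3 Proof of Lemma 6

Abbreviate $T=T^\theta_{ia}$, $\partial=\partial_{ia}$, and $s=s^\theta_{ia}$. Applying (2) to $T(fg)=g\,Tf+f\,\partial g$ gives

$$\mathbb E_P[g\,Tf]=-\mathbb E_P[f\,\partial g].\tag{A.1}$$

We also have $\partial(Tf)=T(\partial f)+f\,\partial s$. Two applications of (A.1) yield

$$\mathbb E_P(Tf)^2=-\mathbb E_P[f\,T(\partial f)]-\mathbb E_P[f^2\partial s]=\mathbb E_P(\partial f)^2-\mathbb E_P[f^2\partial s].$$

The lemma follows from (3). ∎

### A.4 Proof of Lemma 7

In this proof, constants may depend on $r$ and on the map $v\mapsto F_v$. The product of the unit sphere in $v$ with $\mathcal Y^t$ is compact. Hence, pointwise on $\mathcal Y^t$,

$$\sum_{l=0}^r|\nabla^lF_v|^2\ge c|v|^2,\qquad|\nabla^lF_v|\le C|v|\quad(0\le l\le r+2).$$

Fix $v\neq0$, and set $\beta_l=\lambda^{-l/2}\|\nabla^lF_v\|_P$ and $\beta_*=\max_{l\le r}\beta_l$. Since $\lambda\ge1$, the first bound gives

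$$|v|\le C\lambda^{r/2}\beta_*.\tag{A.2}$$

For $l\in\{r+1,r+2\}$, the second bound and (A.2) give $\beta_l\le C\lambda^{-l/2}|v|\le C\beta_*$. Thus

$$\beta_l\le C\beta_*\qquad(0\le l\le r+2).\tag{A.3}$$

Next we derive an interpolation inequality of Landau–Kolmogorov type. For a scalar function $f$ and $\partial=\partial_{ia}$, (A.1) and Lemma 6 imply

$$\|\partial f\|_P^2=-\mathbb E_P\big[f\,T^\theta_{ia}(\partial f)\big]\le\|f\|_P\big(\|\partial\partial f\|_P+C\sqrt\lambda\,\|\partial f\|_P\big).$$

Sum this over the entries $f$ of $\nabla^{l-1}F_v$ and over the $tq$ relevant operators $\partial_{ia}$, and divide by $\lambda^l$. With (A.3), we obtain

$$\beta_l^2\le C\beta_{l-1}(\beta_{l+1}+\beta_l)\le C\beta_{l-1}\beta_*\qquad(1\le l\le r).$$

Equivalently, $\beta_{l-1}/\beta_*\ge c\,(\beta_l/\beta_*)^2$. Starting at an index where $\beta_l=\beta_*$ and descending at most $r$ times gives $\beta_0\ge c\beta_*$. Substituting this into (A.2) and (A.3) proves both claims. ∎

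### A.5 Proofs of Theorem 8 and Corollary 9

We begin with a concentration bound that is also used in Appendix A.7.

**Lemma A.1.** *Let $v\mapsto F_v$ and $v\mapsto Z_v$ be linear maps on a space of dimension $D$. Suppose that $F_v$ is array-valued, $\|F_v\|_P$ is a norm in $v$, and $Z_v$ is real-valued with $\mathbb E_PZ_v=0$. Suppose also that, for some $R\ge1$ and $\sigma>0$ and all $v$,*

$$\|F_v\|_\infty\le R\|F_v\|_P,\qquad\|Z_v\|_P\le\sigma\|F_v\|_P,\qquad\|Z_v\|_\infty\le\sigma R\|F_v\|_P.$$

*If $\tau>0$ and $n\ge C_DR^2\tau$, then with probability at least $1-4D^2e^{-\tau}$, simultaneously for all $v$,*

$$\|F_v\|^2_{\hat P_n}\ge\tfrac12\|F_v\|_P^2,\qquad|\hat{\mathbb E}_nZ_v|\le C_D\,\sigma\sqrt{\tau/n}\,\|F_v\|_P.$$

*Proof.* Choose a basis that is orthonormal for $\|F_v\|_P$. For basis vectors $v,v'$, the variable $\langle F_v,F_{v'}\rangle$ is bounded by $R^2$ and has second moment at most $R^2$. Apply Theorem B.1 to these $D^2$ variables and to the $D$ variables $Z_v$.

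With the stated probability, each entry of the empirical Gram matrix is then within $1/(2D)$ of the corresponding entry of the identity. Its smallest eigenvalue is therefore at least $1/2$. On the same event, each basis vector satisfies

$$|\hat{\mathbb E}_nZ_v|\le\sigma\sqrt{2\tau/n}+2\sigma R\tau/n\le4\sigma\sqrt{\tau/n}.$$

Linearity and the Cauchy–Schwarz inequality extend this to all $v$. ∎

*Proof of Theorem 8.* Let $P=P_\theta$. Fix $i\ne j$ and $a,b\in[q]$. Let $f_A$ be either $g\,W^A_{ij,ab}$ for a fixed $g\in\mathcal G_{jb}$, or $\lambda^{-1}\partial_{jb}W^A_{ij,ab}$. There are at most $Cp^3$ such choices, and none depends on the sample.

Put $F_A=W^A_{ij}$ and $Z_A=T^\theta_{ia}f_A$, which is centered by (2). By Assumption 1(i), Lemma 7 applies to $A\mapsto F_A$ with $r=m-2$. Since $g$ and $\partial_{ia}g$ are bounded, it gives

$$|A|\le C\lambda^{(m-2)/2}\|F_A\|_P,\qquad\|f_A\|_P\le C\|F_A\|_P,\qquad\|\partial_{ia}f_A\|_P\le C\sqrt\lambda\,\|F_A\|_P.\tag{A.4}$$

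Lemma 6 then yields $\|Z_A\|_P\le C\sqrt\lambda\|F_A\|_P$. Smoothness and (3) give $\|F_A\|_\infty\le C|A|$ and

$$\|Z_A\|_\infty\le C\lambda|A|\le C\lambda^{m/2}\|F_A\|_P.$$

So Lemma A.1 applies with $\sigma=C\sqrt\lambda$ and $R=C\lambda^{(m-1)/2}$. Take $\tau=CL$ and a union bound. With probability at least $1-\delta$, for all the choices above and all $A\in\mathcal J$,

$$\|A\|_{ij,P}\le\sqrt2\,\|A\|_{ij,\hat P_n},\qquad\big|\hat{\mathbb E}_n[T^\theta_{ia}f_A]\big|\le C\sqrt{\lambda L/n}\;\|A\|_{ij,P}.\tag{A.5}$$

On this event, the bases $\mathcal B_{ij}$ exist and their elements satisfy $\|A\|_{ij,P}\le\sqrt2$. Because (A.5) is uniform in $A$, it applies to these data-dependent elements. Hence

$$D_n(\hat\theta)\le D_n(\theta)\le C\sqrt{\lambda L/n}.$$

Lemma 5 and the first part of (A.5) give $\ell_{\rm H}\le C\lambda\sqrt{\lambda L/n}$. ∎

*Proof of Corollary 9.* As $\varepsilon\le\lambda$, the sample size meets the condition of Theorem 8. The first inequality in (A.4) gives

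$$\ell_{\rm C}\le C\lambda^{(m-2)/2}\ell_{\rm H}\le C\sqrt{\lambda^{m+1}L/n}\le\varepsilon.$$

The statement on the edge set follows from the triangle inequality. ∎

### A.6 Proof of Theorem 11

Call a variable $Y$ *pinned at* a standard basis vector $e$ if it has external field $(\lambda/2)e$ and no couplings. Its density is proportional to $\exp(-\lambda|y-e|^2/4)$. For $\beta\ge1/8$, the integral of $\exp(-\beta|y-e|^2)$ over the sphere is of order $\beta^{-(N-1)/2}$. A cap of radius $t\le1$ has volume of order $t^{N-1}$. Therefore

$$\mathbb E\exp(\lambda|Y-e|^2/8)\le C,\qquad\mathbb P\big(|Y-e|\le\tfrac12\lambda^{-1/2}\big)\ge c.\tag{A.6}$$

**Construction** Let $\eta=C_0\varepsilon$, where $C_0\ge3$ is chosen below. Taking the constant $c$ of the theorem small enough ensures $\eta\le\lambda/(32N^3)$. Set

$$K=\Big\lfloor\frac{\lambda^2}{16N^3\eta}\Big\rfloor\ge2,\qquad\gamma=\sqrt{N\eta/K}.$$

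These choices give

$$K\gamma^2=N\eta,\qquad NK\gamma\le\lambda/4,\qquad\gamma^2\le32N^4\eta^2/\lambda^2\le1,\qquad K\le p^{1/3}.\tag{A.7}$$

Let $B=\lfloor p^{1/8}\rfloor$ and $M=\lfloor p^{1/2}\rfloor$. Form $B$ disjoint blocks of variables. Each block consists of a pair $(y,y')$ and $K$ groups of $M$ further variables $z_l$. This is possible because $B(2+KM)\le p$ for $p\ge C$.

Under the null distribution $P_0$, with log-density $H_0$ up to a constant, both members of every pair are pinned at $e_1$. All other variables are independent and uniform.

An alternative $\omega=(t,S)$ consists of a block $t$ and a set $S$ containing one variable from each group of that block. With $(y,y')$ the pair of block $t$, it is defined by

$$H_\omega=H_0+\eta\,y^{\mathsf T}y'+\gamma\sum_{l\in S}(y-y')^{\mathsf T}z_l.$$

All couplings are multiples of $I$. By (A.7), the width at $y$ and at $y'$ is $\lambda/2+N\eta+NK\gamma\le\lambda$, and the width at $z_l$ is at most $2N\gamma\le\lambda$. So every alternative lies in $\Theta_\lambda$.

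**Likelihood Ratios** Put $u=y-y'$. By (A.6) and the inequality $|u|^2\le2|y-e_1|^2+2|y'-e_1|^2$,

$$\mathbb E_0\exp(\lambda|u|^2/16)\le C.\tag{A.8}$$

Since $\eta\,y^{\mathsf T}y'=\eta-K\gamma^2|u|^2/(2N)$, the likelihood ratio is $\Lambda_\omega=dP_\omega/dP_0=\Gamma_S/\mathbb E_0\Gamma_S$, where

$$\Gamma_S=\prod_{l\in S}\exp\Big(\gamma\,u^{\mathsf T}z_l-\frac{\gamma^2|u|^2}{2N}\Big).$$

Let $z$ be uniform on the sphere, and let $\kappa(x)=\log\mathbb E\exp(x\,e_1^{\mathsf T}z)$. The variable $e_1^{\mathsf T}z$ is symmetric with variance $1/N$. Its even moments are at most those of a Gaussian with that variance. Hence

$$\frac{x^2}{2N}-\frac{x^4}{8N^2}\le\log\Big(1+\frac{x^2}{2N}\Big)\le\kappa(x)\le\frac{x^2}{2N}.\tag{A.9}$$

It follows that $\mathbb E_0[\Gamma_S\mid y,y']=e^{-\xi}$, where

$$\xi=K\Big(\frac{\gamma^2|u|^2}{2N}-\kappa(\gamma|u|)\Big),\qquad0\le\xi\le\eta\gamma^2|u|^4.$$

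By (A.8), $\mathbb E_0\xi\le C\eta\gamma^2/\lambda^2\le C\gamma^2/\lambda$. Jensen's inequality then gives

$$\exp(-C\gamma^2/\lambda)\le\mathbb E_0\Gamma_S\le1.\tag{A.10}$$

**Separation** Let $(i,j)$ index the pair of block $t$. Its coupling is $0$ under $P_0$ and $\eta I$ under $P_\omega$. Its law under $P_\omega$ has density $e^{-\xi}/\mathbb E_0\Gamma_S$ relative to its law under $P_0$. By (A.10), this density lies between $e^{-\xi}$ and $C$. The upper bound gives $\|A\|_{ij,P_\omega}\le C_1\|A\|_{ij,P_0}$ for every $A$.

By (A.6), both $y$ and $y'$ lie within $\frac12\lambda^{-1/2}$ of $e_1$ with $P_0$-probability at least $c$. On that event, $y^{\mathsf T}y'\ge1/2$ and $\xi\le1$. The lower bound on the density and (7) thus give $\|I\|_{ij,P_\omega}\ge c_1$.

The constants $c_1,C_1$ depend only on $N$. We now fix $C_0\geq3$ with $c_1C_0>C_1+1$. If $\|\hat J_{ij}\|_{ij,P_0}\le\varepsilon$, then

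$$\|\hat J_{ij}-\eta I\|_{ij,P_\omega}\ge c_1\eta-C_1\varepsilon>\varepsilon.$$

So no output has Hessian loss at most $\varepsilon$ under both the null and an alternative. The same is true for the coefficient loss, because $|\eta I|>2\varepsilon$.

**Second Moment** Draw $\omega=(t,S)$ and $\omega'=(t',S')$ independently and uniformly. If $t\ne t'$, the two likelihood ratios are independent under $P_0$, so $\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]=1$.

If $t=t'$, let $Q=|S\cap S'|$. By the upper bound in (A.9),

$$\mathbb E_0[\Gamma_S\Gamma_{S'}\mid y,y']=\exp\Big(Q\,\kappa(2\gamma|u|)+2(K-Q)\,\kappa(\gamma|u|)-\frac{K\gamma^2|u|^2}{N}\Big)\le\exp\Big(\frac{Q\gamma^2|u|^2}{N}\Big).$$

We have $Q\gamma^2/N\le\eta\le\lambda/16$. By (A.8) and Jensen's inequality for a power at most one, the expectation of the right-hand side is at most $\exp(CQ\gamma^2/\lambda)$. Combining this with (A.10) and (A.7),

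$$\big(\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]\big)^n\le\exp\big(C(Q+1)\,n\varepsilon^2/\lambda^3\big)\le p^{(Q+1)/16},$$

provided that the constant in the bound on $n$ is small enough.

Given $t=t'$, the overlap $Q$ is binomial with parameters $K$ and $1/M$. Therefore, for $p\ge C$,

$$\mathbb E_{\omega,\omega'}\big(\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]\big)^n\le1+\frac{p^{1/16}}{B}\exp\Big(\frac{Kp^{1/16}}{M}\Big)\le\frac54.$$

Consider the test that accepts the null when the output has loss at most $\varepsilon$ relative to the null parameter. By the separation step, every error of this test entails a loss greater than $\varepsilon$. Theorem B.2 shows that one of its error probabilities is at least $3/8$. ∎

### A.7 Proof of Theorem 12

Let $P=P_\theta$. Fix a node $i$ and a set $S\subseteq[p]\setminus\{i\}$ with $|S|\le2d$. For local parameters $v=(h,(A_j)_{j\in S})$, define

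$$F_v=\nabla_iU_v,\qquad Z_v=\sum_{a\in[q]}T^\theta_{ia}(\partial_{ia}U_v).$$

For $v\ne0$, the function $F_v$ has order at most $m-1$. Indeed, if some $A_j\ne0$, then the derivatives $\partial_{jb}\partial_{ia}U_v$ are the entries of $W^{A_j}_{ij}$, and Assumption 1(i) applies. Otherwise $h\neq0$, and Assumption 1(ii) applies.

Up to relabeling of the variables, the map $v\mapsto F_v$ depends only on $|S|$. Lemmas 6 and 7 and the bound (3) therefore give

$$|v|\le C_d\lambda^{(m-1)/2}\|F_v\|_P,\qquad\|Z_v\|_P\le C_d\sqrt\lambda\,\|F_v\|_P,\qquad\|Z_v\|_\infty\le C_d\lambda^{(m+1)/2}\|F_v\|_P.\tag{A.11}$$

Moreover, $\|F_v\|_\infty\le C_d|v|$, and $Z_v$ is centered by (2). Apply Lemma A.1 with $\sigma=C_d\sqrt\lambda$, $R=C_d\lambda^{m/2}$, and $\tau=C_dL$. Its condition on $n$ holds because $\varepsilon\le1$. By a union bound over at most $C_dp^{2d+1}$ pairs $(i,S)$, its conclusion holds for all of them with probability at least $1-\delta$.

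On this event, $\mathcal L_i$ is a strictly convex quadratic on each admissible support, so a minimizer $\hat v$ exists. Let $v^*=(h_i,(J_{ij})_{j\ne i})$ and $v=\hat v-v^*$. Then $v$ has at most $2d$ nonzero coupling blocks. Expanding (6) gives

$$0\ge\mathcal L_i(\hat v)-\mathcal L_i(v^*)=\tfrac12\|F_v\|_{\hat P_n}^2+\hat{\mathbb E}_nZ_v\ge\tfrac14\|F_v\|_P^2-C_d\sqrt{\lambda L/n}\,\|F_v\|_P.$$

Thus $\|F_v\|_P\le C_d\sqrt{\lambda L/n}$. The first inequality in (A.11) yields $|v|\le C_d\sqrt{\lambda^mL/n}\le\varepsilon$. ∎

### A.8 Proof of Corollary 13

For $m=2$, compactness gives $c|A|\le|W^A(y,y')|\le C|A|$ at every point. Hence $\|A\|_{ij,\hat P_n}$ is equivalent to $|A|$ for every sample. In particular, the bases $\mathcal B_{ij}$ exist, and their elements have bounded coordinates in a fixed basis of $\mathcal J$. To bound $D_n(\theta)$, it therefore suffices to consider the $O(p^3)$ test functions built from that fixed basis. These satisfy $\|f\|_\infty+\|\partial_{ia}f\|_\infty\le C$.

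Integration by parts under $\mu$ shows that, for every smooth $f$,

$$\big|\mathbb E_\mu[T^\theta_{ia}f]\big|=\big|\mathbb E_\mu[f\,\partial_{ia}\log(d\mu/dP_\theta)]\big|\le\zeta\|f\|_\mu.$$

Taking $f=s^\theta_{ia}$ and using (3) gives $\|s^\theta_{ia}\|_\mu^2\le\zeta\|s^\theta_{ia}\|_\mu+C\lambda$. Thus $\|s^\theta_{ia}\|_\mu\le\zeta+C\sqrt\lambda$.

For each test function, $T^\theta_{ia}f$ consequently has mean at most $C\zeta$ in absolute value, $L^2(\mu)$-norm at most $C(\zeta+\sqrt\lambda)$, and supremum norm at most $C\lambda$. Theorem B.1, a union bound, and $n\ge\lambda L$ give

$$D_n(\hat\theta)\le D_n(\theta)\le C\big(\zeta+\sqrt{\lambda L/n}\big)$$

with probability at least $1-\delta$. Lemma 5 completes the proof. ∎

### A.9 Proof of Theorem 14

Let $F(y,y')=(y-e)^{\mathsf T}A(y'-e')$, where $(A,e,e')$ equals

- $(I,e_1,e_1)$ for the $O(N)$ model,
- $(I,e_1,e_2)$ for the XY model,
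- $(e_1e_1^{\mathsf T},e_1,e_1)$ for matrix couplings.

We claim that

$$|F(y,y')|\le\big(|y-e|+|y'-e'|\big)^m.\tag{A.12}$$

For $m=2$, this follows from the Cauchy–Schwarz inequality. In the other cases we use $1-e^{\mathsf T}y=|y-e|^2/2$. For the XY model, $F=(y_1-1)y_1'+y_2(y_2'-1)$, where $|y_1'|\le|y'-e_2|$ and $|y_2|\le|y-e_1|$. This gives (A.12) with $m=3$. For matrix couplings, $F=|y-e_1|^2|y'-e_1|^2/4$, which gives (A.12) with $m=4$.

Form $B=\lfloor p/2\rfloor$ disjoint pairs. Under $P_0$, the members of each pair are pinned at $e$ and $e'$, and a leftover variable is uniform. The alternative $P_t$, for $t\in[B]$, adds $3\varepsilon F$ to the log-density of the $t$-th pair.

This creates a single edge, whose coupling has norm $|3\varepsilon A|\ge3\varepsilon$. It also changes two external fields by at most $3\varepsilon$ each in $\ell_1$-norm. For $\varepsilon\le c$, the alternative lies in $\Theta_{\lambda,1}$.

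By (A.6) and (A.12), $\mathbb E_0F^2\le C\lambda^{-m}$. Since $F$ is bounded, the likelihood ratio $\Lambda_t=dP_t/dP_0$ satisfies

$$\mathbb E_0\Lambda_t^2=1+\frac{\operatorname{Var}_0(e^{3\varepsilon F})}{(\mathbb E_0e^{3\varepsilon F})^2}\le1+C\varepsilon^2\lambda^{-m}.$$

Likelihood ratios of different pairs are independent under $P_0$. For independent uniform $t,t'$, a small enough $c$, and $p\ge C$, we obtain

$$\mathbb E_{t,t'}\big(\mathbb E_0[\Lambda_t\Lambda_{t'}]\big)^n\le1+\frac{\exp(Cn\varepsilon^2\lambda^{-m})}{B}\le1+\frac{\sqrt p}{B}\le\frac54.$$

By Theorem B.2, every test between $P_0$ and the $P_t$ has an error probability of at least $3/8$. An estimate with $\ell_{\rm C}\le\varepsilon$ distinguishes these hypotheses, and so does the graph. Both claims follow. ∎

## B EXTERNAL RESULTS

We state the two standard results in the form in which they are applied.

**Theorem B.1 (Bernstein's inequality; Boucheron et al., 2013, Section 2.8).** *Let $Y_1,\dots,Y_n$ be independent copies of a bounded real random variable $Y$, and let $\tau>0$. With probability at least $1-2e^{-\tau}$,*

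$$\Big|\frac1n\sum_{t=1}^nY_t-\mathbb EY\Big|\le\sqrt{\frac{2\tau\,\mathbb EY^2}{n}}+\frac{2\tau\|Y\|_\infty}{n}.$$

**Theorem B.2 (Second moment method; Ingster and Suslina, 2003, Chapter 2).** *Let $(P_\omega)$ be a finite family of distributions with densities $\Lambda_\omega$ relative to $P_0$, and let $\omega,\omega'$ be independent draws from a prior. Then*

$$1+\chi^2\big(\mathbb E_\omega P_\omega^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)=\mathbb E_{\omega,\omega'}\big(\mathbb E_0[\Lambda_\omega\Lambda_{\omega'}]\big)^n.$$

*If this quantity is at most $5/4$, the total variation distance between the two measures is at most $1/4$. Every test based on $n$ samples then satisfies*

$$P_0^{\otimes n}(\text{reject})+\max_\omega P_\omega^{\otimes n}(\text{accept})\ge\tfrac34.$$
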